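# Fairness-Aware Surrogate Losses in Correctly Specified Models: Consistency and Minimax Calibration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fisher consistency of a fairness-aware surrogate loss concerns minimization over all measurable scores, but the loss is often minimized over a linear model. We ask whether consistency survives when that model is correct: the label follows a generalized linear model, and the Bayes-optimal fair classifier is linear in the same features. In the attribute-aware setting, a consistent convex loss exists for every link. In the attribute-blind setting, one exists under equal opportunity if and only if the link is the logit, and under demographic parity for no link. In each negative case, a single twelve-point distribution defeats all convex losses at once. For demographic parity with the logit link and symmetric costs, the smallest worst-case excess risk of a well-posed convex loss is $(1+o(1))\lambda^2/(24\sqrt3)$ as the trade-off parameter $\lambda$ tends to zero. In the same setting, covariance-penalized logistic regression can misclassify almost everyone, reweighting has worst-case excess risk of order $\lambda$, and a group offset used only in training attains order $\lambda^2$.

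## 1 Introduction

Classifiers used in lending or hiring are often asked to limit violations of demographic parity (DP) or equal opportunity (EO), without access to the sensitive attribute at prediction time. A standard formulation adds $\lambda$ times the disparity to the classification risk (Menon and Williamson, 2018). In practice this objective is replaced by a convex one, through a covariance term (Zafar et al., 2019) or by reweighting the observations (Agarwal et al., 2018; Zeng et al., 2024).

Song et al. (2026) characterized the surrogate loss pairs with *fairness-aware Fisher consistency* (FAFC) and proved a calibration inequality for them. Their theory runs in parallel for DP and EO, in both feature settings. It is stated over all measurable scores, while their algorithm and experiments fit parametric models.

Without a fairness term, a correct model closes this gap: when the logistic model is true, logistic regression finds the Bayes classifier for every covariate distribution. Suppose the model is true and also contains the Bayes-optimal *fair* classifier. Two questions arise.

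**Q1 (Consistency).** Does some convex surrogate recover that classifier?

**Q2 (Calibration).** If none does, how small can the excess fairness-aware risk be made, and by which loss?

Restricting the class is known to affect consistency (Long and Servedio, 2013; Zhang and Agarwal, 2020). The classical lower bounds for convex losses (Long and Servedio, 2010; Ben-David et al., 2012) use posteriors outside the logistic model. Lohaus et al. (2020) and Bendekgey and Sudderth (2021) showed that particular fairness relaxations can hold while the classifier remains unfair. Woodworth et al. (2017) and Finocchiaro et al. (2025) gave examples in which post-processing is inferior to training for the target criterion. We obtain a separation in the other direction. In our examples a two-stage plug-in rule is exact, and every one-stage convex surrogate fails.

The paper makes three contributions.

- **A classification of links.** We determine for which criteria, feature settings and links a consistent convex loss exists (Theorem 4). The negative results hold even if the loss is chosen with full knowledge of the distribution.
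- **Sharp calibration.** We prove a dimension-free calibration inequality within the model (Theorem 6). We then find the minimax excess risk under DP, including its leading constant, and a loss that attains it (Theorem 7).
- **A ranking of FAFC losses.** Three versions of fair logistic regression have the same conditional-risk derivative at the origin, so the FAFC conditions cannot distinguish them. Their worst-case excess risks have orders $1$, $\lambda$ and $\lambda^2$ (Section 5).

## 2 Preliminaries

### 2.1 Fairness-Aware Risk

Let $Y,A\in\{-1,1\}$ be the label and the sensitive attribute. A score $f$ predicts $\hat Y=\operatorname{sign}f(X)$, with $\operatorname{sign}0=-1$. Fix $\alpha,\bar\alpha,\pi\in(0,1)$ and $\lambda>0$, and put $r=\lambda/\pi$.

Under DP we consider distributions with $\mathbb P(A=1)=\bar\alpha$. Under EO we consider those with $\mathbb P(Y=1)=\pi$ and $\mathbb P(A=1\mid Y=1)=\bar\alpha$. Up to an additive constant, the fairness-aware risk of Song et al. (2026) is then

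$$
\begin{aligned}
\mathcal R(f)={}&(1-\alpha)\mathbb P(\hat Y=-1,Y=1)+\alpha\,\mathbb P(\hat Y=1,Y=-1)\\
&+\lambda\bar\alpha(1-\bar\alpha)\big[\mathbb P(\hat Y=1\mid A=1)-\mathbb P(\hat Y=1\mid A=-1)\big].
\end{aligned}
$$

Under EO, the last two probabilities are also conditioned on $Y=1$.

For a law $P$ of $(Y,A)$, let $\eta=P(Y=1)$. Let $\bar\eta=P(A=1)$ under DP and $\bar\eta=P(A=1\mid Y=1)$ under EO. The discriminant $D$ and the threshold $\vartheta$ are

$$
\begin{aligned}
\text{DP:}\quad& D=\eta-\alpha-\lambda(\bar\eta-\bar\alpha), &&\vartheta=\alpha+\lambda(\bar\eta-\bar\alpha),\\
\text{EO:}\quad& D=\eta-\alpha-r\eta(\bar\eta-\bar\alpha), &&\vartheta=\alpha/[1-r(\bar\eta-\bar\alpha)].
\end{aligned}
$$

In both cases $D$ is affine in $P$. Write $P_x$ for the law of $(Y,A)$ given $X=x$, and regard functions of $P$ as functions of $x$ through $P_x$. Conditioning on $X$ gives

$$
\mathcal R(f)-\mathcal R^*=\mathbb E\big[|D|\,\mathbf 1\{\operatorname{sign}f\ne\operatorname{sign}D\}\big],
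$$

where $\mathcal R^*$ is the infimum over measurable scores. We call $f$ *Bayes-optimal* if this excess is zero.

### 2.2 Correctly Specified Models

Let the inverse link $F:\mathbb R\to(0,1)$ be an increasing homeomorphism, and let $\sigma(t)=1/(1+e^{-t})$. We call $F$ *logistic* if it is $\sigma$ composed with an affine map.

Let $\mathcal P$ be the convex set of laws with $\eta,\vartheta\in(0,1)$. On $\mathcal P$ define

$$
u=F^{-1}(\eta),\qquad \tau=F^{-1}(\vartheta),\qquad s=u-\tau .
$$

The score $s$ has the sign of $D$, so it is Bayes-optimal.

**Definition 1 (Correct specification).** A *problem* is a distribution as in Section 2.1 together with a finite-dimensional vector space $\mathcal F$ of bounded measurable scores. It is *correctly specified* if every $P_x$ lies in $\mathcal P$ and $1,u,\tau\in\mathcal F$. It is *attribute-aware* if $A$ is a function of $X$. The attribute-blind setting makes no such assumption.

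**Example 2 (Categorical proxy).** Let $X=(Z,V)$, where $Z$ takes finitely many values, such as postal districts, and $V$ is a bounded vector. Suppose that $\eta=F(\beta_Z+\gamma^\top V)$, that $\bar\eta$ depends only on the stratum $Z$, and that $\vartheta\in(0,1)$. Then the linear model in $V$ with one intercept per stratum is correctly specified. The score $s$ is found by fitting the model for $Y$ and then subtracting $\tau$ in each stratum.

### 2.3 Convex Surrogate Losses

A *convex loss* is a real-valued function $\ell(y,a,t)$ that is convex in $t$. This includes every pair $L(y,t)-\lambda\bar L(a,t)$ whose composite is convex, its EO analogue, and every reweighting or random relabeling based on $(y,a)$. Put

$$
\mathcal R_\ell(f)=\mathbb E\,\ell(Y,A,f(X)),\qquad C(P,t)=\mathbb E_P\,\ell(Y,A,t).
$$

Let $g(P,t)$ be the right derivative of $C(P,\cdot)$. It is linear in $P$ and nondecreasing in $t$.

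**Definition 3 (Model consistency).** A loss is *model consistent* on a problem if $\mathcal R_\ell$ has a minimizer over $\mathcal F$ and every minimizer is Bayes-optimal.

## 3 Fisher Consistency in Correctly Specified Models

The following theorem answers Q1. It requires no smoothness of the link or the loss, and is proved in Appendix A.1.

**Theorem 4.** *Fix the criterion, the parameters and $F$.*

1. *One convex loss is model consistent on all correctly specified attribute-aware problems.*
2. *Under EO with logistic $F$, one convex loss is model consistent on all correctly specified problems.*
3. *Under DP with any $F$, and under EO with non-logistic $F$, there is a correctly specified problem on which no convex loss is model consistent. It has the form of Example 2, with twelve support points and $V\in\mathbb R^2$. Moreover, for every Bayes-optimal $f\in\mathcal F$ there is an $f'\in\mathcal F$ that is not Bayes-optimal and satisfies*
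$$
\mathcal R_\ell(f')\le \mathcal R_\ell(f)\quad\text{for all convex losses }\ell. \tag{1}
$$
*The inequality is strict for strictly convex losses.*

The obstruction comes from mixing. If $t$ minimizes the conditional risks of two laws, it also minimizes the conditional risk of any mixture of them. A convex loss can therefore track $s$ only if the level sets of $s$ in $\mathcal P$ are convex. FAFC involves only the level set $\{s=0\}=\{D=0\}$, which is always convex. A linear model ties the levels together, and all of them are convex only under EO with the logit link.

Part 2 rests on the classical fact that reweighting the classes only shifts a logistic model (Prentice and Pyke, 1979). Kagan (2001) proved a related uniqueness property of the logit under retrospective sampling.

**Remark 5 (Constraints and tuning).** Inequality (1) says that $f'(X)$ is smaller than $f(X)$ in convex order within each $(Y,A)$ cell. In particular, the cell means agree. Hence $f'$ satisfies every covariance constraint, and every upper bound on a convex risk, that $f$ satisfies. Such constraints cannot restore consistency, and neither can tuning the multiplier or the loss.

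## 4 Calibration Inequality and Minimax Excess Risk

We turn to Q2. Throughout Sections 4 and 5, the criterion is DP, $F=\sigma$, $\alpha=\bar\alpha=\frac12$ and $0<\lambda<1$. With $m=\mathbb E_PA$, we have

$$
D=\eta-\frac{1+\lambda m}2,\qquad \tau=\log\frac{1+\lambda m}{1-\lambda m}.
$$

We also write $h=\log\frac{1+\lambda}{1-\lambda}$.

Following the wrong-sign convention of Song et al. (2026), we count a zero score as an error:

$$
\mathcal E(f)=\mathbb E\big[|D|\,\mathbf 1\{fD\le0\}\big].
$$

This is the largest limiting excess risk along sequences in $\mathcal F$ that converge to $f$. It is attained along $f-s/n$. The *worst-case excess risk* of a loss is

$$
\mathcal W_\lambda(\ell)=\sup\{\mathcal E(f): f\text{ minimizes }\mathcal R_\ell\text{ over }\mathcal F\text{ in a correctly specified problem}\}.
$$

**Theorem 6 (Calibration within the model).** *Let $\ell$ be a differentiable convex loss with $g(P,0)=-k_0D(P)$ for all $P$ and some $k_0>0$. Suppose that*

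$$
\kappa=\sup_{P\in\mathcal P,\ t\in\mathbb R}\ g(P,t)\,(s(P)-t)
$$

*is finite. In a correctly specified problem, every $f\in\mathcal F$ satisfies*

$$
4k_0\,\mathcal E(f)^2\le \frac\kappa4+\max\{\Delta(f),0\},
$$

*where $\Delta(f)=\mathbb E[g(P_X,f)(f-s)]$ is the derivative of $\mathcal R_\ell$ at $f$ in the direction $f-s$. Consequently, $\mathcal W_\lambda(\ell)\le\frac14\sqrt{\kappa/k_0}$.*

For a loss pair, the hypothesis on $g(P,0)$ is equivalent to the FAFC conditions (D1)–(D3) of Song et al. (2026). The quantity $\kappa$ measures how far the loss is from tracking $s$ away from the origin.

Call $\ell$ *well posed* if $C(P,\cdot)$ attains its infimum whenever $0.1\le\eta\le0.9$. This excludes, for example, linear losses, for which $\mathcal W_\lambda$ can be small merely because minimizers rarely exist.

**Theorem 7 (Minimax excess risk).** *As $\lambda\to0$,*

$$
\inf_{\ell\text{ convex and well posed}}\mathcal W_\lambda(\ell)=(1+o(1))\,\frac{\lambda^2}{24\sqrt3}.
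$$

*This asymptotic value is attained by the FAFC loss $\ell^*$ with derivative*

$$
\partial_t\ell^*(y,a,t)=\frac{\sigma(\zeta(t)+ah)-\mathbf 1\{y=1\}}{\sigma(|\zeta(t)|+h)},\qquad \zeta(t)=t+\lambda^2\tanh\frac t2 .
$$

Both theorems are proved in the appendix. The loss $\ell^*$ is a function of $(y,t)$ plus a function of $(a,t)$, so loss pairs are asymptotically as good as general convex losses. At $\lambda=0$ it reduces to the MadaBoost potential of Domingo and Watanabe (2000).

**Remark 8.** Knowing the distribution does not improve the order $\lambda^2$. For small $\lambda$, the problem in Theorem 4(3) can be chosen so that every score that is not Bayes-optimal has excess risk at least $c\lambda^2$, for an absolute constant $c>0$ (Appendix A.1).

Our lower bounds on $\mathcal W_\lambda$ build a problem around a prescribed minimizer.

**Lemma 9.** *Take a probability distribution on finitely many triples $(P,t,g)$, where $P\in\mathcal P$ and $g$ is a subgradient of $C(P,\cdot)$ at $t$. Suppose that*

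$$
\mathbb Em=\mathbb Eg=\mathbb E[gs]=\mathbb E[g\tau]=\mathbb E[gt]=0. \tag{2}
$$

*Then $f=t$ minimizes $\mathcal R_\ell$ in a correctly specified problem. Hence $\mathcal W_\lambda(\ell)\ge\mathbb E[|D|\mathbf 1\{tD\le0\}]$.*

*Proof.* Let $X$ index the triples, draw $(Y,A)$ from $P$, and take $\mathcal F=\operatorname{span}(1,u,\tau,t)$. The first equation gives $\mathbb P(A=1)=\frac12$. The others give $\mathcal R_\ell(f')-\mathcal R_\ell(t)\ge\mathbb E[g\,(f'-t)]=0$ for every $f'\in\mathcal F$. ∎

## 5 Application to Fairness-Aware Logistic Regression

Consider three ways of adding fairness to logistic regression:

$$
\begin{aligned}
\ell_{\rm cov}&=\log(1+e^{-yt})+\lambda at/2,\\
\ell_{\rm rw}&=(1-\lambda ya)\log(1+e^{-yt}),\\
\ell_{\rm off}&=\log(1+e^{-y(t+ah)}).
\end{aligned}
$$

All three are strictly convex and satisfy $g(P,0)=-D(P)$, so all three are FAFC.

### 5.1 Covariance Penalty

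The loss $\ell_{\rm cov}$ is the penalized form of the method of Zafar et al. (2019) and the main example of Song et al. (2026). Here $g=\sigma(t)-\frac12-D$. On a finite support, their well-posedness condition $\lambda<\lambda_{\max}$ holds whenever $|D|<\frac12$ everywhere.

Bendekgey and Sudderth (2021) observed that this penalty is sensitive to outliers. We show that the failure can be complete even when every point obeys the logistic model.

**Proposition 10.** *For every $\lambda\in(0,1)$ and $\varepsilon>0$, there is a correctly specified problem with $\lambda<\lambda_{\max}$ in which the Bayes-optimal fair classifier has error rate below $\varepsilon$, while the unique minimizer of $\mathcal R_{\ell_{\rm cov}}$ has error rate above $1-\varepsilon$. Moreover, $\mathcal W_\lambda(\ell_{\rm cov})\ge\frac12$.*

*Proof.* Fix $\gamma=\min\{\lambda,1-\lambda\}/4$ and $\eta_1\in(\sigma(1),1)$. Take four types of triples, with unnormalized weights:

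| Type | Weight | $m$ | $\eta$ | $t$ | $g$ |
|---|---|---|---|---|---|
| 1 | $1$ | $0$ | $\eta_1$ | $-\delta$ | $g_1<0$ |
| 2 | $p$ | $1$ | $\eta_2$ | $t_2=\sigma^{-1}(\eta_2-\frac\lambda2+\gamma)$ | $\gamma$ |
| 3 | $p$ | $1$ | $\frac{1+\lambda}2+\gamma$ | $0$ | $-\gamma$ |
| 4 | $p'$ | $0$ | $\eta_1$ | $1$ | $g_4<0$ |

Add the image of each type under $(Y,A,t)\mapsto(-Y,-A,-t)$, with the same weight. This map negates $m,g,s,\tau$ and $t$, so $\mathbb Em=\mathbb Eg=0$. Types 2 and 3 cancel in $\mathbb E[g\tau]$, and the other types have $\tau=0$. Writing $s_i$ for the value of $s$ in type $i$, the remaining equations of (2) become

$$
p'|g_4|=\delta|g_1|+p\gamma t_2,\qquad p\gamma\,(s_2-s_3-s_1t_2)=(1+\delta)s_1|g_1| .
$$

Let $\delta\downarrow0$ and $\eta_2\uparrow1$. Then $s_2\to\infty$, while $t_2$ has a finite positive limit. So $p$ and $p'$ are eventually positive and tend to zero.

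Every point has $|D|<\frac12$. The two error rates tend to $1-\eta_1$ and $\eta_1$, and $\mathcal E$ tends to $\eta_1-\frac12$. Now let $\eta_1\uparrow1$. ∎

### 5.2 Reweighting

The loss $\ell_{\rm rw}$ is the cost-sensitive reduction of Agarwal et al. (2018), at a fixed multiplier, with a logistic base learner.

**Proposition 11.** *For $0<\lambda<1$, we have $\lambda/64\le\mathcal W_\lambda(\ell_{\rm rw})\le h/(4\sqrt2)$.*

*Proof.* Here $g=(1-\lambda\mathbb E_P[YA])(\sigma(t)-\frac12)-D$, which is $\frac12$-Lipschitz in $t$. The weights lie in $[1-\lambda,1+\lambda]$, so the root $t^*$ of $g$ satisfies $|t^*-u|\le h$. Thus $|t^*-s|\le2h$ and $\kappa\le\frac12\cdot\frac14(2h)^2=h^2/2$. Theorem 6 gives the upper bound.

For the lower bound, take four laws with $m=0$.

- At $t=\log3$, take $\eta=\frac34\pm\frac\lambda{32}$ and $\mathbb E_P[YA]=\mp\frac14$. Then $g=\pm\frac\lambda{32}$.
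- At $t=0$, take $\eta=\frac12\pm\frac\lambda{32}$. Then $g=\mp\frac\lambda{32}$.

Equal weights within each pair give all of (2) except $\mathbb E[gs]=0$. The two pairs contribute to $\mathbb E[gs]$ with opposite signs. Since $\sigma^{-1}$ is steeper around $\frac34$ than around $\frac12$, they balance when the second pair has mass at least $\frac12$. Lemma 9 applies. ∎

### 5.3 Group Offsets

The loss $\ell_{\rm off}$ is ordinary logistic regression with an offset $ah$ that is dropped at prediction time. Such offsets are familiar from debiasing ensembles (Clark et al., 2019) and logit adjustment (Menon et al., 2021).

**Proposition 12.** *For $0<\lambda<1$, we have $\mathcal W_\lambda(\ell_{\rm off})\le\lambda^2/(8\sqrt{1-\lambda^2})$.*

*Proof.* Put $G(t)=\mathbb E_P\,\sigma(t+Ah)$, $H(t)=\sigma(t+\tau)$, $\mu=\lambda m$ and $\xi=\tanh(t/2)$. The addition formula for $\tanh$ gives

$$
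2G-1=\xi+\frac{(1-\xi^2)(\mu-\lambda^2\xi)}{1-\lambda^2\xi^2},\qquad 2H-1=\xi+\frac{(1-\xi^2)\mu}{1+\mu\xi}.
$$

Therefore

$$
2(G-H)=-\frac{(\lambda^2-\mu^2)\,\xi(1-\xi^2)}{(1-\lambda^2\xi^2)(1+\mu\xi)},\qquad 4H(1-H)=\frac{(1-\xi^2)(1-\mu^2)}{(1+\mu\xi)^2}. \tag{3}
$$

We have $g\cdot(s-t)=(G-\eta)(\sigma^{-1}(\eta)-\sigma^{-1}(H))$. This is positive only when $\eta$ lies between $H$ and $G$. It is then at most $\int_H^G(\sigma^{-1}(p)-\sigma^{-1}(H))\,dp$, the Kullback–Leibler divergence of Bernoulli$(G)$ from Bernoulli$(H)$. That divergence is at most

$$
\frac{(G-H)^2}{H(1-H)}=\frac{(\lambda^2-\mu^2)^2}{1-\mu^2}\cdot\frac{\xi^2(1-\xi^2)}{(1-\lambda^2\xi^2)^2}\le\frac{\lambda^4}{4(1-\lambda^2)}.
$$

The last step uses $\lambda^2-\mu^2\le\lambda^2(1-\mu^2)$, and the AM–GM inequality applied to $1-\lambda^2\xi^2=(1-\xi^2)+(1-\lambda^2)\xi^2$. Apply Theorem 6 with $k_0=1$. ∎

## 6 Conclusion

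Correct specification separates cases that pointwise consistency treats alike. Attribute-blind EO admits a consistent convex loss exactly for the logit link, and attribute-blind DP never does. For small $\lambda$, the unavoidable error under DP is small, and a training offset attains its order. The covariance penalty and reweighting do not.

The results concern population risks without a separate penalty on the coefficients. The sharp constant is proved only for symmetric costs and $\lambda\to0$. Proposition 10 uses rare points of high leverage, so it describes the worst case and not typical performance.

## References

- Agarwal, A., Beygelzimer, A., Dudík, M., Langford, J. and Wallach, H. (2018). A reductions approach to fair classification. *ICML*.
- Auer, P., Herbster, M. and Warmuth, M. (1996). Exponentially many local minima for single neurons. *NIPS 8*.
- Ben-David, S., Loker, D., Srebro, N. and Sridharan, K. (2012). Minimizing the misclassification error rate using a surrogate convex loss. *ICML*.
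- Bendekgey, H. and Sudderth, E. (2021). Scalable and stable surrogates for flexible classifiers with fairness constraints. *NeurIPS*.
- Clark, C., Yatskar, M. and Zettlemoyer, L. (2019). Don't take the easy way out: Ensemble based methods for avoiding known dataset biases. *EMNLP*.
- Domingo, C. and Watanabe, O. (2000). MadaBoost: A modification of AdaBoost. *COLT*.
- Finocchiaro, J., Shah, S. and Tambe, M. (2025). Contrasting cost-agnostic and cost-sensitive losses under limited model capacity via $\mathcal H$-consistency. arXiv:2502.19522.
- Kagan, A. (2001). A note on the logistic link function. *Biometrika* 88.
- Lohaus, M., Perrot, M. and von Luxburg, U. (2020). Too relaxed to be fair. *ICML*.
- Long, P. and Servedio, R. (2010). Random classification noise defeats all convex potential boosters. *Machine Learning* 78.
- Long, P. and Servedio, R. (2013). Consistency versus realizable $H$-consistency for multiclass classification. *ICML*.
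- Menon, A. K., Jayasumana, S., Rawat, A. S., Jain, H., Veit, A. and Kumar, S. (2021). Long-tail learning via logit adjustment. *ICLR*.
- Menon, A. K. and Williamson, R. (2018). The cost of fairness in binary classification. *FAT\**.
- Prentice, R. and Pyke, R. (1979). Logistic disease incidence models and case-control studies. *Biometrika* 66.
- Song, C., Yang, Y., Chang, X., Lu, X. and Liu, Y. (2026). Surrogate losses for fairness-aware classification: Fisher consistency and calibration. arXiv:2611.01613.
- Woodworth, B., Gunasekar, S., Ohannessian, M. and Srebro, N. (2017). Learning non-discriminatory predictors. *COLT*.
- Zafar, M. B., Valera, I., Gomez-Rodriguez, M. and Gummadi, K. (2019). Fairness constraints: A flexible approach for fair classification. *JMLR* 20.
- Zeng, X., Jiang, K., Cheng, G. and Dobriban, E. (2024). Bayes-optimal fair classification with linear disparity constraints via pre-, in-, and post-processing. arXiv:2402.02817.
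- Zhang, M. and Agarwal, S. (2020). Bayes consistency vs. $\mathcal H$-consistency: The interplay between surrogate loss functions and the scoring function class. *NeurIPS*.

## Appendix

### A.1 Proof of Theorem 4

**Part 1.** Let $\tau_a$ be the value of $\tau$ in group $a$, and let $\Psi'=F$. Take the shifted matching loss (Auer et al., 1996)

$$
\ell(y,a,t)=\Psi(t+\tau_a)-\mathbf 1\{y=1\}\,t.
$$

Then $g=F(t+\tau)-\eta$, so $s\in\mathcal F$ is the unique pointwise minimizer.

**Part 2.** Affine changes of $F^{-1}$ do not affect Definition 1, so assume $F=\sigma$. Put $c_a=1-\alpha-r(\mathbf 1\{a=1\}-\bar\alpha)$, and take

$$
\ell(-1,a,t)=\alpha e^t,\qquad \ell(1,a,t)=-c_at .
$$

Since $\mathbb E_P[c_A\mid Y=1]=\alpha e^{-\tau}$, we get $C=\alpha(1-\eta)(e^t-e^st)$. Its unique minimizer is $s$. If $c_1\ge0$, the losses $\alpha\log(1+e^t)$ and $c_a\log(1+e^{-t})$ work by the same calculation.

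**Part 3.** We first turn a nonconvex level set into a counterexample.

**Lemma 13.** *Suppose $P_0,P_1\in\mathcal P$ have full support and $s(P_0)=s(P_1)=b\ne0$. Suppose also that some mixture $M=\omega_0P_0+\omega_1P_1$ has $s(M)\ne b$. Then the conclusion of Theorem 4(3) holds.*

*Proof.* Let $N$ be the law with $Y=-\operatorname{sign}b$ almost surely and $N(A=1)=\bar\eta(M)$. Put

$$
Q_\rho=\frac{M+\rho N}{1+\rho}.
$$

This is a law for all $\rho\ge0$ and for small negative $\rho$. Under either criterion, $\bar\eta(Q_\rho)=\bar\eta(M)$.

We use only two properties of a Bayes-optimal score on a finite support: $fs\ge0$, and $f(x)>f(x')$ whenever $s(x)>0>s(x')$. Both survive negating $f$ and $s$ together, and $t\mapsto-t$ preserves the class of convex losses. We may therefore assume $b>0$. Then $s(Q_\rho)$ decreases continuously and strictly to $-\infty$. Also $s(M)>0$, because $D$ is affine.

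*Construction.* Choose $\rho\ne0$ such that $b'=s(Q_\rho)$ lies strictly between $s(M)$ and $b$. Thus $\rho<0$ if $b'<b$, and $\rho>0$ if $b'>b$. Put $\delta=\min\{|b-b'|,b'\}/4$, and define $\rho_+<\rho_-$ by $s(Q_{\rho_\pm})=\pm\delta$. Take five points with signed weights $w$:

| Point | Stratum | Law | $s$ | $w$ |
|---|---|---|---|---|
| $x_0$ | 0 | $P_0$ | $b$ | $-\omega_0/\rho$ |
| $x_1$ | 1 | $P_1$ | $b$ | $-\omega_1/\rho$ |
| $x_2$ | 2 | $Q_\rho$ | $b'$ | $(1+\rho)/\rho$ |
| $x_\pm$ | 2 | $Q_{\rho_\pm}$ | $\pm\delta$ | $\pm(1+\rho_\pm)/(\rho_--\rho_+)$ |

These weights satisfy

$$
\sum_{i=0}^2w(x_i)P_{x_i}=N,\qquad w(x_+)P_{x_+}+w(x_-)P_{x_-}=-N. \tag{4}
$$

Give each of the five points relative mass $|w|$ and a covariate $v=\delta\operatorname{sign}w$. In each of the three strata, add two points with that stratum's $\bar\eta$, with $s=\pm\delta$, $v=0$ and relative mass $|w(x_0)|$.

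Finally, add a twelfth point in its own stratum, with $v=0$ and mass close to one. Choose its law so that the marginal law of $(Y,A)$ is the product law with $\mathbb P(Y=1)=\pi$ and $\mathbb P(A=1)=\bar\alpha$. The required law is close to that product law, so it lies in $\mathcal P$. With $V=(u,v)$, we have a correctly specified instance of Example 2.

*Domination.* Write a Bayes-optimal score as $f=\beta_z+cs+\gamma v$, where $z$ is the stratum. The six added points force $c>0$ and $|\beta_z|\le c\delta$ for $z=0,1,2$. The points $x_\pm$ force $c+\gamma>0$. Put

$$
f'=f-(c+\gamma)v=\beta_z+c(s-v).
$$

Then $f'(x_+)=f'(x_-)=\beta_2$, so $f'$ is not Bayes-optimal.

Let $t=c(b+b')/2$, so that $t\ge c\delta\ge\beta_2$. For $i=0,1,2$,

$$
|f'(x_i)-cs(x_i)|\le2c\delta\le c|b-b'|/2 .
$$

Among these three points, those with positive weight lie at the higher of the levels $b,b'$. Hence $f'(x_i)\ge t$ when $w(x_i)>0$, and $f'(x_i)\le t$ when $w(x_i)<0$. For any convex loss, monotonicity and linearity of $g$, together with (4), give

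$$
\sum_{x\in\{x_0,x_1,x_2,x_\pm\}}w(x)\,g(P_x,f'(x))\ \ge\ g(N,t)-g(N,\beta_2)\ \ge\ 0 .
$$

The left side is a positive multiple of $\mathbb E[v\,g(P_X,f')]$. By the subgradient inequality,

$$
\mathcal R_\ell(f)-\mathcal R_\ell(f')\ge(c+\gamma)\,\mathbb E[v\,g(P_X,f')]\ge0 .
$$

The first inequality is strict if $\ell$ is strictly convex. This proves (1). If $f$ is a minimizer then so is $f'$, so no convex loss is model consistent. ∎

Now suppose that no $P_0,P_1,M$ as in Lemma 13 exist. Choose two values of $\bar\eta$ near $\bar\alpha$, with thresholds $\tau_0<\tau_1$. For $b\ne0$, let $P_i$ be the product law with the $i$th value of $\bar\eta$ and with $\eta=F(b+\tau_i)$. By assumption, every mixture of $P_0$ and $P_1$ has $s=b$.

*DP.* The midpoint of $P_0$ and $P_1$ has a threshold $\tau$ that does not depend on $b$. Hence

$$
F(b+\tau)=\tfrac12\big[F(b+\tau_0)+F(b+\tau_1)\big]
$$

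for all $b$, including $b=0$ by continuity. Both sides are distribution functions in $b$. The characteristic function of $F$ does not vanish near the origin, so comparing moduli gives $|e^{i\theta\tau_0}+e^{i\theta\tau_1}|=2$ for all small $\theta$. This contradicts $\tau_0\ne\tau_1$.

*EO.* Put $\phi=(1-F)/F$. Under mixing, $\bar\eta$ and $(1-\eta)/\eta$ are averaged with the same weights $\omega_i\eta(P_i)/\eta(M)$. So for each $\tau\in[\tau_0,\tau_1]$ there is a weight $p(\tau)$, independent of $b$, such that

$$
\phi(b+\tau_0)-\phi(b+\tau)=p(\tau)\big[\phi(b+\tau_0)-\phi(b+\tau_1)\big].
$$

Integrating over $b\in[x,\infty)$ and using $\phi(\infty)=0$ gives

$$
\int_{\tau_0}^{\tau}\phi(x+y)\,dy=p(\tau)\int_{\tau_0}^{\tau_1}\phi(x+y)\,dy .
$$

Thus $p$ is differentiable. Differentiating in $\tau$ shows that $\phi(x+\tau)$ is a function of $x$ times a function of $\tau$. The small increments of the continuous function $\log\phi$ are therefore translation invariant. So $\log\phi$ is affine, and $F$ is logistic. ∎

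*Proof of Remark 8.* Take product laws with $\bar\eta=\frac14,\frac34$, and take $b=1$ and $\omega_0=\omega_1=\frac12$. Since $\sigma''(1)\neq0$, Taylor's formula gives $|b-s(M)|\asymp\lambda^2$. Choose $b'=(b+s(M))/2$.

As $\eta(Q_\rho)=\eta(M)/(1+\rho)$, each of $|\rho|$, $\delta$ and $\rho_--\rho_+$ has order $\lambda^2$. The eleven masses are therefore comparable. Strata 0 and 1 have equal mass, so the twelfth point can be given mass $\frac12$, with $\bar\eta=\frac12$ and $\eta=\frac34$. Every point then has mass bounded below by a constant, and $|D|$ bounded below by a constant times $\lambda^2$. ∎

### A.2 Proof of Theorem 6

Let $B=\{fD\le0\}$ and $p=\mathbb P(B)$. Since $\kappa\ge0$, we may assume $p>0$. Because $\sigma'\le\frac14$, we have $|s|\ge4|D|$.

If $D\ge0$ and $f\le0$, then $g(P,f)\le-k_0D$ and $f-s\le-4D$. The case $D\le0$, $f\ge0$ is symmetric. Hence $g(P,f)(f-s)\ge4k_0D^2$ on $B$. Off $B$, this product is at least $-\kappa$. By the Cauchy–Schwarz inequality,

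$$
\Delta(f)\ge\frac{4k_0\,\mathcal E(f)^2}{p}-(1-p)\kappa .
$$

Multiply by $p$ and use $p(1-p)\le\frac14$. At a minimizer, $\Delta(f)=0$ because $f-s\in\mathcal F$. ∎

### A.3 Proof of Theorem 7: Upper Bound

We first check convexity. For $t\ge0$, the ratio $\sigma(\zeta+ah)/\sigma(\zeta+h)$ is nondecreasing, by log-concavity of $\sigma$. The ratio $(1-\sigma(\zeta+ah))/\sigma(\zeta+h)$ is decreasing. So $\partial_t\ell^*$ is nondecreasing on $[0,\infty)$. The identity $\partial_t\ell^*(-y,-a,-t)=-\partial_t\ell^*(y,a,t)$ covers $(-\infty,0]$.

With $G$ as in Proposition 12,

$$
g(P,t)=\frac{G(\zeta(t))-\eta}{\sigma(|\zeta(t)|+h)} .
$$

This has a root whenever $0<\eta<1$, so $\ell^*$ is well posed. Also $g(P,0)=-k_0D$ with $k_0=2/(1+\lambda)$.

All error terms below are uniform in $t$ and $P$. By (3),

$$
\frac{G-H}{H(1-H)}=-2\lambda^2(1-m^2)\tanh\frac t2+O(\lambda^3).
$$

Call this quantity $\theta$. Then $G/H=1+(1-H)\theta$ and $(1-G)/(1-H)=1-H\theta$, so $\sigma^{-1}(G)-\sigma^{-1}(H)=\theta+O(\lambda^4)$. Evaluating at $\zeta(t)$ gives

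$$
\sigma^{-1}\big(G(\zeta(t))\big)=t+\tau+e,\qquad e=\lambda^2(2m^2-1)\tanh\frac t2+O(\lambda^3).
$$

Put $d=t+e-s$. By the mean value theorem, for some $u'$ between $u$ and $u+d$,

$$
g(P,t)\,(s-t)=\frac{\sigma'(u')}{\sigma(|\zeta|+h)}\,d\,(e-d).
$$

This is positive only if $|d|\le|e|$, in which case $u'=t+O(\lambda)$. Both $\log\sigma'$ and $\log\sigma$ are 1-Lipschitz. With $\xi=|\tanh(t/2)|$, the fraction is then

$$
(1+O(\lambda))\frac{\sigma'(t)}{\sigma(|t|)}=(1+O(\lambda))\frac{1-\xi}2 .
$$

Since $d(e-d)\le e^2/4$,

$$
\kappa\le\frac{\lambda^4}8\max_{0\le\xi\le1}\xi^2(1-\xi)+O(\lambda^5)=\frac{\lambda^4}{54}+O(\lambda^5).
$$

Theorem 6 gives $\mathcal W_\lambda(\ell^*)\le(1+O(\lambda))\,\lambda^2/(24\sqrt3)$. ∎

### A.4 Proof of Theorem 7: Lower Bound

Fix $c>0$. Suppose that, along a sequence $\lambda\to0$, there are well-posed convex losses with $\mathcal W_\lambda(\ell)<\epsilon:=c\lambda^2$. We show that $c\ge1/(24\sqrt3)$. The error terms below depend only on $c$ and $\lambda$.

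**Step 1: a pointwise inequality.** Let $\mathcal P_0$ be the polytope of laws with $0.1\le\eta\le0.9$. Choose $T>0$ so that $C(P,\cdot)$ has a minimizer in $[-T,T]$ at each vertex. For every $P\in\mathcal P_0$, the function $C(P,\cdot)$ is then nonincreasing on $(-\infty,-T]$ and nondecreasing on $[T,\infty)$. So it too has a minimizer in $[-T,T]$.

Consider the triples $(P,t,g)$ with $P\in\mathcal P_0$, $|t|\le T$ and $g$ a subgradient of $C(P,\cdot)$ at $t$. They form a compact set, on which $J=|D|\mathbf 1\{tD\le0\}$ is upper semicontinuous. Hence

$$
K=\operatorname{conv}\{(m,\ g,\ gs,\ g\tau,\ gt,\ j):0\le j\le J\}\subset\mathbb R^6
$$

is compact. It contains the origin, by taking a minimizer for a law with $m=0$. By Lemma 9, it does not contain $(0,0,0,0,0,\epsilon)$.

Take a linear functional that is strictly larger at this point than on $K$. Its last coefficient is positive because $0\in K$. After normalizing, we obtain numbers $k,\nu$ and a function $S=\beta_0+\beta_1s+\beta_2\tau$ such that every triple satisfies

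$$
g\cdot\big(kt-S(P)\big)\ \ge\ |D|\,\mathbf 1\{tD\le0\}-\epsilon-\nu m. \tag{5}
$$

**Step 2: $S$ is close to $s$.** Taking $g=0$ and $m=\pm1$ in (5) gives $|\nu|\le\epsilon$.

If $|D|>2\epsilon$, then (5) with $g=0$ shows that every minimizer in $[-T,T]$ has $tD>0$. Hence $g(P,0)D<0$, and (5) at $t=0$ gives $SD>0$. When $m=0$, these conclusions hold as soon as $|D|>\epsilon$.

For each $m$, apply this to laws with $D=\pm3\epsilon$. It follows that $\beta_1>0$ and $|\beta_0+\beta_2\tau|\le\beta_1O(\epsilon)$. Multiplying $\ell$ by $\beta_1$ and dividing $k$ and $S$ by $\beta_1$, we may assume

$$
S=u-\tilde\tau(m),\qquad \tilde\tau=\tau+O(\lambda^2).
$$

Since $\tilde\tau$ is affine in $\tau$, and $\tau$ is odd in $m$, we have $\tilde\tau(1)+\tilde\tau(-1)=2\tilde\tau(0)$.

**Step 3: a curved level set.** Let $b=\log5$, so that $\sigma(b)=\frac56$. Let $P_\pm$ be the laws with $m=\pm1$ and $S=b$. Then $u(P_\pm)=b+\tilde\tau(0)\pm\tilde h$ with $\tilde h\sim2\lambda$. Their midpoint $M$ has $m=0$, and Taylor's formula gives

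$$
\Gamma:=b-S(M)\sim-\frac{\tilde h^2}2\,\frac{\sigma''(b)}{\sigma'(b)}\sim\frac43\lambda^2 .
$$

Let $N$ be the law with $Y=-1$ and $A$ uniform. Let $M_\eta$ be the point of the line through $N$ and $M$ that gives mass $\eta$ to $\{Y=1\}$. It has $m=0$. Since $M$ tends to a product law, $M_\eta$ is a probability law for $0\le\eta\le0.9$ when $\lambda$ is small. Write $g_\eta(t)=g(M_\eta,t)$, which is affine in $\eta$.

**Step 4: a lower bound on $g_0$.** Take $\eta_\pm=\frac12\pm2\epsilon$, and let $S_\pm=S(M_{\eta_\pm})$. By Step 2,

$$
S_-<0<S_+,\qquad g_{\eta_+}(0)<0<g_{\eta_-}(0).
$$

Also $S_+-S_-\sim16\epsilon$. Inequality (5) gives $|g_{\eta_\pm}(0)|\ge\epsilon/|S_\pm|$, so

$$
g_{\eta_-}(0)-g_{\eta_+}(0)\ge\frac{4\epsilon}{S_+-S_-}=\frac{1-o(1)}4 .
$$

Extrapolating to $\eta=0$ and using monotonicity in $t$, we obtain

$$
g_0(t)\ge g_0(0)\ge\frac{1-o(1)}{32\epsilon}\qquad\text{for all }t\ge0. \tag{6}
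$$

Since $g_{0.9}(T)\ge0$, it follows that $g_{0.89}(T)\ge g_0(T)/90\to\infty$. Moreover $S(M_{0.89})\to\log(89/11)>b$. Inequality (5) at $(M_{0.89},T)$ therefore forces $kT\ge b$ for small $\lambda$.

**Step 5: conclusion.** By Step 4, the point $t=(b-\Gamma/4)/k$ lies in $(0,T)$. Averaging (5) over $P_+$ and $P_-$ gives

$$
g(M,t)\le4\epsilon/\Gamma .
$$

Choose $\eta'$ with $S(M_{\eta'})=b-\Gamma/2$. Then (5) gives

$$
g_{\eta'}(t)\ge-4\epsilon/\Gamma .
$$

We have $M=(1-\theta)M_{\eta'}+\theta N$, where

$$
\theta=1-\frac{\eta(M)}{\eta'}\sim(1-\sigma(b))\,\frac\Gamma2=\frac\Gamma{12}.
$$

Linearity of $g$ and (6) now yield

$$
\frac{8\epsilon}\Gamma\ \ge\ \theta\,g_0(t)\ \ge\ (1-o(1))\,\frac{\Gamma}{384\,\epsilon}.
$$

Hence $\epsilon\ge(1-o(1))\,\Gamma/(32\sqrt3)=(1-o(1))\,\lambda^2/(24\sqrt3)$, as required. ∎
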